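# What independence buys in timing successive changes of neuronal activity

Claude

*Autonomous unpublished manuscript*

## Abstract

The firing rate of a group of cells may change several times during a trial, at times that vary between trials. Ritov, Raz and Bergman fitted such data under one of two assumptions: the change times are independent (A1), or the successive waiting times between them are (A2). We ask how much accuracy each assumption buys, and how many cells are needed before the spikes give the same rate of convergence as the change times themselves.

We observe $n$ trials, each with $m$ identical Poisson cells that share their change points. The change points lie in known disjoint windows and have bounded densities, and the firing rates are unknown. We find the order of the minimax error for a distribution function at an interior point. For fixed $m$, the rate for the duration of a response is $n^{-2/5}$ under A1. Under A2 it is $n^{-1/5}$, no better than with no independence at all. On the other hand, A2 makes later changes easier: the rate is $n^{-1/3}$ for the first two changes and $n^{-1/2+1/(4j-4)}$ for the $j$-th, $j\ge3$. Under A1, a linear combination of three or more change points has rate $(\log n/n)^{1/2}$. Except for the second change under A2, we also determine the dependence on $m$. The order $n^{-1/2}$ is reached at $m\asymp n^{1/4}$ for the onset, at $m\asymp n^{1/8}$ for a duration under A1, and at $m\asymp n^{3/8}$ for a duration under A2.

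**Keywords:** Spike trains, random change points, response duration, deconvolution, minimax rates.

## 1 Introduction

A neuronal response has a beginning and an end, and both may move from trial to trial. The mean firing rate reflects the marginal distributions of these two times. In general it does not determine the distribution of the length of the response, which depends on how the two times are paired within a trial.

Ritov, Raz and Bergman (2002), hereafter RRB, modelled a trial as a Poisson process whose intensity jumps at unobserved random times. For one change point they showed that its distribution function can be estimated with error of order $n^{-1/3}$, and no better. For several change points they imposed A1 or A2 and gave an EM algorithm for each, but their theory covers only a single change. Their Proposition A.3 lets the intensity grow by a factor $m$. It states a uniform error of order $n^{-1/2}+m^{-2}$ for $n^{1/5}\ll m\ll n^{1/4}$, and of order $n^{-1/2}$ for $m\gg n^{1/2}$.

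Here we treat the choice between A1 and A2 as a statistical question, and the answer reverses what the two parametrizations suggest. Assumption A2 is written in terms of durations. It does not improve the rate for any duration, but it improves the rate for every change time from the third on. Assumption A1 is written in terms of change times. It does not improve the rate for any of them, but for fixed $m$ it squares the error for a duration. Table 1 gives the results as functions of both $n$ and $m$.

Models with a separate change point in each trial were studied by Joseph and Wolfson (1992) and Bélisle et al. (1998), and trial-wise latencies by Ventura (2004). Bigot et al. (2013) obtained minimax rates for the complementary problem of an unknown intensity with random shifts of known law. We know of no earlier minimax rates for several random change points in the model of RRB.

The closest mathematical work concerns deconvolution. Cube root behavior under exponential errors is classical (Jongbloed, 1998). Hall and Lahiri (2008) and Dattner, Goldenshluger and Juditsky (2011) treat distribution functions under general errors. The latter obtain the rate $n^{-(2\alpha+1)/(4\alpha+4\beta)}$ for Sobolev smoothness $\alpha$ and errors of order $\beta>1/2$. Formally setting $\alpha=1/2$ and $\beta=k$ gives the first line of Table 1 for fixed $m$. Dattner (2013) considers $P(X<Y)$ under supersmooth errors. That independence helps in estimating the law of a sum of directly observed variables goes back at least to Frees (1994). Our argument for the rate $n^{-2/5}$ follows the theory of quadratic functionals of Bickel and Ritov (1988). We also borrow soft thresholding from Donoho and Johnstone (1994), and lower bounds by mixtures from the testing literature (Ingster and Suslina, 2003).

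## 2 Methods

The study is theoretical. For a class $\mathcal G$ of distributions of the change points and a parameter $\theta(G)$, we measure accuracy by
$$
\mathcal R(\mathcal G)=\inf_{\hat\theta}\ \sup_{G\in\mathcal G,\ \lambda\in\Lambda}\mathrm E\,|\hat\theta-\theta(G)|,
$$
where $\Lambda$ is the set of possible firing rates. Our estimators use auxiliary randomization. By Jensen's inequality, averaging it out does not increase the risk.

The positive constants $c$ and $C$ may change from line to line. They may depend on the fixed quantities $I,\Lambda,a,x,B$ introduced below, but not on $n\ge2$ or $m\ge1$. We write $u\asymp v$ if $cv\le u\le Cv$.

## 3 Results

### 3.1 The model and the rates

Let $I_1,\dots,I_M$ be known disjoint closed intervals of positive length in $(0,1)$, listed from left to right, and let $I=I_1\times\dots\times I_M$. In each trial an unobserved vector $T=(T_1,\dots,T_M)$ is drawn from a distribution $G$ on $I$. Put $T_0=0$, $T_{M+1}=1$ and $D_j=T_j-T_{j-1}$.

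Given $T$, the spike train $\mathbb N$ is a Poisson process with intensity $m\lambda_j$ on $[T_j,T_{j+1})$, $j=0,\dots,M$. The known factor $m$ represents the pooling of $m$ identical, conditionally independent cells. We observe $n$ independent copies of $\mathbb N$. The vector $\lambda$ belongs to a known nonempty compact set $\Lambda$, on which $\lambda_j>0$ and $\Delta_j=\lambda_j-\lambda_{j-1}\ne0$. The set $\Lambda$ may be a single point.

The parameter of interest is
$$
\theta(G)=P(a\cdot T\le x).
$$
Here $a$ has $k\ge1$ nonzero coordinates, and $x=a\cdot t^*$ for some interior point $t^*$ of $I$. A change time has $k=1$, and a duration $D_j$, $j\ge2$, has $k=2$. We consider three classes of distributions on $I$:

- $\mathcal G_0$: the joint density is at most $B^M$.
- $\mathcal G_1$ (assumption A1): $T_1,\dots,T_M$ are independent, with densities at most $B$.
- $\mathcal G_2$ (assumption A2): $D_1,\dots,D_M$ are independent, with densities at most $B$.

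Thus $\mathcal G_1,\mathcal G_2\subset\mathcal G_0$. The bound $B$ is any fixed number above a threshold $B_0(I,a,x)$, which ensures that the classes are not trivially small.

**Table 1.** In each line, $\mathcal R\asymp n^{-1/2}+\rho$. The risk is of order $n^{-1/2}$ if and only if $m$ is at least of the order shown in the last column.

| Class | Variable | $\rho$ | Cells needed |
|---|---|---|---|
| $\mathcal G_0$ | any $a\cdot T$ | $(nm^{2k})^{-1/(2k+1)}$ | $n^{1/2-1/(4k)}$ |
| $\mathcal G_1$ | $k=1$ | $(nm^2)^{-1/3}$ | $n^{1/4}$ |
| $\mathcal G_1$ | $k=2$ | $(nm^2)^{-2/5}$ | $n^{1/8}$ |
| $\mathcal G_1$ | $k\ge3$ | $m^{-1}(\log n/n)^{1/2}$ | $(\log n)^{1/2}$ |
| $\mathcal G_2$ | $T_1$ | $(nm^2)^{-1/3}$ | $n^{1/4}$ |
| $\mathcal G_2$ | $D_j,\ j\ge2$ | $(nm^4)^{-1/5}$ | $n^{3/8}$ |
| $\mathcal G_2$ | $T_j,\ j\ge3$ | $m^{-1}n^{-1/2+1/(4j-4)}$ | $n^{1/(4j-4)}$ |

For $T_2$ in $\mathcal G_2$ we prove a lower bound with $\rho=m^{-1}n^{-1/3}$ and an upper bound with $\rho=m^{-2/3}n^{-1/3}$. These match when $m$ is bounded.

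### 3.2 The algorithms

All our estimators start from an exactly unbiased estimate of $f(T)$, computed from one trial, for a smooth function $f$. We describe them for known $\lambda$. Lemma A.2 shows that an estimate of $\lambda$ may be substituted.

**Algorithm 1** (estimating $f(T_j)$ from one trial):

1. *Extension.* Cut $[0,1]$ at the midpoints of the gaps between consecutive windows, and keep the spikes in the piece containing $I_j$. Fill the rest of the real line with independent artificial Poisson spikes, at rate $m\lambda_{j-1}$ on the left and $m\lambda_j$ on the right.

2. *Splitting.* Assign each spike by a fair coin to one of two counting processes, $\mathbb N'$ and $\mathbb N''$.

3. *Pilot.* Let $\tilde T$ be the smallest minimizer of the lower semicontinuous version of
$$
u\mapsto \operatorname{sign}(\Delta_j)\{\mathbb N'(u)-m(\lambda_{j-1}+\lambda_j)u/4\}.
$$
Put $J=[\tilde T-w/m,\tilde T+w/m]$, with a constant $w$ such that $P(T_j\in J\mid T)\ge3/4$.

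4. *Correction.* Define
$$
Vf=f(\tilde T+w/m)-\frac1{\Delta_j}\int_J f'(u)\Big\{\frac2m\,d\mathbb N''(u)-\lambda_{j-1}\,du\Big\}.
$$

5. *Removal of the bias.* Let $T^\circ$ be the point of $J$ nearest to $T_j$. The law $\nu$ of $T^\circ-T_j$ does not depend on $T$. Put
$$
\mu=\sum_{l\ge0}(\delta_0-\nu)^{*l},\qquad U_jf=V\Big(\int f(\cdot+u)\,\mu(du)\Big).
$$

The pilot is the single-trial estimator used by RRB. For a function of $M$ variables, $Uf=U_1\cdots U_Mf$ is obtained by applying $U_j$ to the $j$-th variable, with independent randomizations.

In $\mathcal G_0$ it suffices to average $Uf$ over the trials, for a smoothed indicator $f$. Under A1 we estimate each characteristic function by averaging $U$, and multiply the estimates, after thresholding if $k\ge3$. The $j$-th change time under A2, $j\ge3$, requires a choice at each frequency. Write
$$
\sigma_\ell=\frac{1+|\ell|/m}{\sqrt n},\qquad c_\ell=\frac1{2\pi}\int_{-\pi}^x e^{-\mathrm i\ell z}\,dz,\qquad \ell\in\mathbb Z .
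$$

**Algorithm 2** (estimating $P(T_j\le x)$ under A2, $j\ge3$):

1. *Characteristic functions.* Let $\psi_i(\ell)=\mathrm Ee^{\mathrm i\ell T_i}$ and $\varphi_i(\ell)=\mathrm Ee^{\mathrm i\ell D_i}$. Divide the trials into three nearly equal groups. By averaging $U$, compute $\hat\psi_{j-2}$ from the first group, $\hat\psi_{j-1}$ and $\hat\psi_j$ from the second, and $\hat\varphi_j$ from the third.

2. *Sorting.* Put $v=n^{1/(4j-4)}$, $u=vn^{-1/4}$ and $y_\ell=|\hat\psi_{j-2}(\ell)|$. Divide the frequencies $m<|\ell|\le\sqrt n$ into
$$
\mathcal K_0=\{y_\ell<v\sigma_\ell\},\quad \mathcal K_1=\{y_\ell\ge\max(v\sigma_\ell,u)\},\quad \mathcal K_2=\{v\sigma_\ell\le y_\ell<u\}.
$$

3. *Summation.* Return the point of $[0,1]$ nearest to
$$
\sum_{|\ell|\le \min(m,\sqrt n)}c_\ell\hat\psi_j(\ell)+\sum_{\mathcal K_1}c_\ell\hat\psi_j(\ell)+\sum_{\mathcal K_2}c_\ell\hat\psi_{j-1}(\ell)\hat\varphi_j(\ell).
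$$

### 3.3 Examples

#### 3.3.1 One change point

The risk is of order $n^{-1/2}+(nm^2)^{-1/3}$. At a fixed point, this is of smaller order than the bound $n^{-1/2}+m^{-2}$ of RRB throughout the range in which that bound is stated. The lower bound shows that the order $n^{1/4}$ for the number of cells cannot be reduced.

#### 3.3.2 Two change points

Let $m$ be fixed. The onset and the offset both have rate $n^{-1/3}$ in all three classes. The duration is easier than either of them under A1, and harder than either under A2. A worst-case error $\delta$ for the duration requires on the order of $\delta^{-5/2}$ trials under A1, and $\delta^{-5}$ trials under A2.

#### 3.3.3 Three or more change points

For fixed $m$, the exponents of $1/n$ for $T_1,T_2,T_3,\dots$ under A2 are
$$
\frac13,\ \frac13,\ \frac38,\ \frac5{12},\ \frac7{16},\ \dots
$$
The characteristic function of a late change is a product of many square summable sequences. It can therefore be appreciable at only a few frequencies, and the earlier changes reveal which ones.

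Now consider the total length of two bursts, $(T_2-T_1)+(T_4-T_3)$. Its rate is $n^{-1/9}$ without independence, and $(\log n/n)^{1/2}$ under A1. The logarithm is the price of a possible common oscillation, of unknown frequency, in the four densities.

### 3.4 Mathematical background

The proofs compare a spike train with the vector
$$
Y_j=T_j+\frac{E_j}{m\Delta_j},\qquad j=1,\dots,M, \tag{3.1}
$$
where the $E_j$ are standard exponential variables, independent of each other and of $T$. The spike train can be simulated from $Y$, so lower bounds may be proved for (3.1). In (3.1), the statistic $f(Y_j)-f'(Y_j)/(m\Delta_j)$ is unbiased for $f(T_j)$. Algorithm 1 extracts from the spikes a statistic with the same kind of variance bound, uniformly in $m$. The upper bounds use only these shared properties, so Table 1 also holds for the deconvolution model (3.1) with known $\lambda$.

## 4 Discussion

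The choice between A1 and A2 changes the attainable rate, and which assumption is stronger depends on the quantity being estimated. A fit under A1 may estimate a duration very precisely, but this precision rests on the assumed independence of onset and offset. RRB fitted A2 to a cell with two changes, and suggested that either the model was unsuitable or much more data was needed. The rate $n^{-1/5}$ is consistent with the second explanation, although a worst-case bound cannot decide the matter for a particular cell.

Our upper bounds require separated windows, whereas the windows in that example overlap. The lower bounds hold in any larger model, including one that allows overlap. We have not determined the dependence on $m$ for $T_2$ under A2, or the rates for general linear combinations under A2. The estimators were designed to establish the rates and have not been tested numerically. We make no claim about the rates of the maximum likelihood estimator.

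## A Appendix: Mathematical background

For $S\subset\{1,\dots,M\}$, write $\partial_S=\prod_{j\in S}\partial/\partial t_j$. All upper bounds contain the term $n^{-1/2}$, so it suffices to prove them for $n$ larger than a constant.

### A.1 Unbiased estimation from one trial

**Lemma A.1** *Suppose $\lambda$ is known, and let $f$ be smooth and bounded together with all its derivatives. Then $\mathrm E(Uf\mid T)=f(T)$ and*
$$
\mathrm E|Uf|^2\le C\sum_S m^{-2|S|}\sup_{u\in\mathbb R^M}\mathrm E|\partial_Sf(T+u)|^2. \tag{A.1}
$$
*Given $T$, the functionals $U_j$ are independent, and the law of $U_j$ depends on $T_j$ only. If $f$ depends only on $t_j$, then $Uf=U_jf$ and $|U_jf|\le(\|f\|_\infty+m^{-1}\|f'\|_\infty)W_j$, where $\mathrm Ee^{cW_j}\le C$.*

*Proof.* Condition on $T$. The pieces in step 1 are disjoint, which gives the independence. The $j$-th extended process is Poisson on the line, with a single change at $t=T_j$.

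The process minimized in step 3 has drift $-m|\Delta_j|/4$ before $t$ and $m|\Delta_j|/4$ after $t$. Hence $\tilde T$ exists, and the law of $m(\tilde T-t)$ depends only on $\lambda$. If $m|\tilde T-t|>w$, then one of two centered Poisson processes of bounded rate has absolute value at least $|\Delta_j|s/4$ at, or just before, some time $s>w$. By the Hájek–Rényi inequality this has probability at most $C/w$. Thus one constant $w$ serves for all $\lambda\in\Lambda$ and all $m$.

Given $\mathbb N'$ as well, the mean of $Vf$ is
$$
f(\tilde T+w/m)-\int_Jf'(u)\mathbf 1(u\ge t)\,du=f(T^\circ),
$$
and its variance is at most $Cm^{-1}\int_J|f'|^2$. Since $J$ has length $2w/m$,
$$
\mathrm E(|Vf|^2\mid T)\le\int|f(t+u)|^2\nu(du)+Cm^{-2}\int|f'(t+u)|^2\nu'(du),
$$
where $\nu'$ is the law of a uniform point of $J$ minus $t$. Neither $\nu$ nor $\nu'$ depends on $t$.

Since $\nu\{0\}\ge3/4$, the measure $\delta_0-\nu$ has total variation norm at most $1/2$. Therefore $\mu$ has norm at most 2 and total mass 1, and $\mu*\nu=\delta_0$. It follows that $U_j1=1$ and $\mathrm E(U_jf\mid T)=f(t)$. By Cauchy–Schwarz,
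$$
\mathrm E(|U_jf|^2\mid T)\le C\int\big(|f|^2+m^{-2}|f'|^2\big)(t+u)\,\nu_j(du)
$$
for a probability measure $\nu_j$ that depends on neither $t$ nor $f$.

The functional $U_j$ integrates $f$ and $f'$ against finite signed measures, so it commutes with differentiation in the other variables. Applying the mean and second moment formulas one coordinate at a time gives unbiasedness and (A.1). The last assertion holds with $W_j=C(1+\mathbb N''(J))$, because $\mathbb N''(J)$ is conditionally Poisson with bounded mean. □

We record some consequences. Let $b$ be a fixed vector with $k'\ge1$ nonzero coordinates and $|b\cdot T|\le1$. In $\mathcal G_0$, the variable $b\cdot T$ has a bounded density. Let $\varphi$ be its characteristic function, and let $\hat\varphi(\ell)$ be the average of $Ue^{\mathrm i\ell b\cdot t}$ over a fixed fraction of the trials. Parseval's identity and (A.1) give, for any finitely supported deterministic sequence $\beta$,
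$$
\sum_\ell|\varphi(\ell)|^2\le C,\qquad
\mathrm E\Big|\sum_\ell\beta_\ell(\hat\varphi-\varphi)(\ell)\Big|^2\le\frac Cn\sum_\ell|\beta_\ell|^2\Big(1+\frac{|\ell|}m\Big)^{2k'}. \tag{A.2}
$$
If $k'=1$, Bernstein's inequality gives
$$
P\big(|\hat\varphi(\ell)-\varphi(\ell)|>s\sigma_\ell\big)\le4\exp\{-c\min(s^2,s\sqrt n)\}. \tag{A.3}
$$
Finally, for $|x|\le1$ we have $P(b\cdot T\le x)=\sum_\ell c_\ell\varphi(\ell)$, and
$$
|c_\ell|\le\frac C{1+|\ell|},\qquad |c_\ell|\sigma_\ell\le\frac C{\sqrt n}\Big(\frac1{1+|\ell|}+\frac1m\Big). \tag{A.4}
$$

**Lemma A.2** *Suppose that for each known $\lambda\in\Lambda$ there is an estimator, measurable in $\lambda$, whose root mean squared error over $\mathcal G$ is at most $r(n,m)$. Then, for a constant $\beta>0$ and all large $n$, $\mathcal R(\mathcal G)\le Cr(\lfloor\beta n\rfloor,m)$.*

*Proof.* Reserve $n'=\lfloor\beta n\rfloor$ trials, where $\beta\le1/2$. On each of the $M+1$ intervals outside the windows, the intensity equals the corresponding $m\lambda_j$ whatever $T$ is. Estimate $\lambda$ by the mean counts of the other trials on these intervals, and let $\hat\lambda$ be a nearest point of $\Lambda$. This at most doubles the error and makes it bounded. The Poisson tail bound then gives
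$$
P(|\hat\lambda-\lambda|>s)\le Ce^{-cnms^2},\qquad s>0,
$$
with constants that do not depend on $\beta$.

Apply the estimator designed for $\hat\lambda$ to the reserved trials. The likelihood ratio of Poisson processes with intensities $h$ and $h'$ has second moment $\exp\int(h-h')^2/h'$ under $h'$. So, given $\hat\lambda$, the likelihood ratio of $(\lambda,G)$ to $(\hat\lambda,G)$ for the reserved pairs $(T,\mathbb N)$ has second moment at most $\exp(Cn'm|\hat\lambda-\lambda|^2)$. By Cauchy–Schwarz,
$$
\mathrm E|\hat\theta-\theta|\le r(n',m)\,\mathrm E\exp\big(C\beta nm|\hat\lambda-\lambda|^2\big).
$$
The last expectation is bounded if $\beta$ is small. □

Replacing $n$ by $\lfloor\beta n\rfloor$ changes our bounds only by a constant factor. From now on, $\lambda$ is therefore taken to be known.

### A.2 Information bounds

**Lemma A.3** *The spike train can be generated from the vector $Y$ in (3.1) by a randomization that does not depend on $T$.*

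*Proof.* Treat the pieces in step 1 of Algorithm 1 independently. If $\Delta_j>0$, superpose a homogeneous Poisson process of rate $m\lambda_{j-1}$, a spike at $Y_j$, and a Poisson process of rate $m\Delta_j$ to the right of $Y_j$. Given $T_j$, the last two together form a Poisson process of rate $m\Delta_j$ on $(T_j,\infty)$. Now restrict to the $j$-th piece. If $\Delta_j<0$, reverse time. □

We use Le Cam's method (see Tsybakov, 2009, Chapter 2) in the following form. Let $G_0\in\mathcal G$, and take a prior on finitely many $G\in\mathcal G$ with $\theta(G)\ge\theta(G_0)+\delta$. Let $\mathcal L$ be the likelihood ratio of the resulting mixture to $G_0$, for $n$ copies of $Y$. Then, by Lemma A.3,
$$
\mathcal R(\mathcal G)\ge\frac\delta4\big(\mathrm E_0\sqrt{\mathcal L}\big)^2\ge\frac{\delta}{4\,\mathrm E_0\mathcal L^2}. \tag{A.5}
$$
The second inequality is Hölder's, and requires the mixture to be absolutely continuous with respect to the law under $G_0$.

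All our hypotheses are built from one reference density. Let $r=3M+6$. Let $\gamma$ be an even probability density on $[-\varepsilon,\varepsilon]$ that is smooth and positive inside, constant on $[-\varepsilon/2,\varepsilon/2]$, and proportional to $(\varepsilon-|z|)^r$ near the endpoints. For an invertible matrix $L$, put
$$
z=L(t-t^*),\qquad \Gamma(t)=|\det L|\prod_{i=1}^M\gamma(z_i).
$$
Fix $\varepsilon\le1$ so small that the support $Q$ of $\Gamma$ is interior to $I$. For $\mathcal G_1$ we take $L$ diagonal, and for $\mathcal G_2$ we take $LT=(D_1,\dots,D_M)$. Every density $\Gamma\prod_i(1+F_i(z_i))$ with $\int\gamma F_i=0$ and $|F_i|\le1/2$ then lies in the class concerned, provided $B$ is large enough. This defines $B_0$.

Small translates of $\Gamma$ also stay in the class. A translation by $-cn^{-1/2}a$ increases $\theta$ by order $n^{-1/2}$, since $a\cdot T$ has a continuous density that is positive at $x$. Its Hellinger distance from $\Gamma$ is $O(n^{-1/2})$, since $\sqrt\Gamma$ is Lipschitz. The first inequality in (A.5) gives, in all three classes,
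$$
\mathcal R\ge cn^{-1/2}. \tag{A.6}
$$

Let $q_j$ be the density of $E_j/(m\Delta_j)$, and let $q$ be their product. Define
$$
\|F\|_*^2=\int\frac{|(\Gamma F)*q|^2}{\Gamma*q},
$$
with corresponding inner product $\langle\cdot,\cdot\rangle_*$. When $\Gamma(1+F)$ is a density, $\|F\|_*^2$ is the chi-square divergence of the law of $Y$ under it from the law under $\Gamma$.

**Lemma A.4** *For every smooth function $V$ and every $S$,*
$$
\|\partial_SV\|_*^2\le Cm^{2|S|}\int_Q|V|^2 .
$$

*Proof.* We have
$$
\Gamma\,\partial_SV=\sum_{R\subset S}(-1)^{|R|}\partial_{S\setminus R}(V\partial_R\Gamma),\qquad q_j'=m\Delta_j(\delta_0-q_j),
$$
the second identity in the sense of distributions. Hence $(\Gamma\partial_SV)*q$ is a sum of boundedly many terms $(V\partial_R\Gamma)*q_W$, with coefficients $O(m^{|S|})$. Here $*q_W$ denotes convolution in the coordinates of a subset $W$ only.

Let $\underline\Gamma=\min_W\Gamma*q_W$. Then $\Gamma*q=(\Gamma*q_{W^c})*q_W\ge\underline\Gamma*q_W$, and Cauchy–Schwarz gives
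$$
\int\frac{|(V\partial_R\Gamma)*q_W|^2}{\Gamma*q}\le\int_Q|V|^2\frac{(\partial_R\Gamma)^2}{\underline\Gamma}.
$$
For $t$ inside $Q$, let $d=\min_i(\varepsilon-|z_i|)$. On a cube of radius $cd$ about $t$, we have $\Gamma\ge c\Gamma(t)$. Since $m\ge1$, each $q_j$ gives mass at least a constant times $d$ to $[-cd,cd]$. Therefore $\underline\Gamma\ge cd^M\Gamma$. Also $|\partial_R\Gamma|\le Cd^{-M}\Gamma$ and $\Gamma\le Cd^r$. So $(\partial_R\Gamma)^2/\underline\Gamma\le Cd^{r-3M}\le C$. □

If $L$ is diagonal, the coordinates of $Y$ are independent. For the null density $\Gamma$ and a prior on the densities $\Gamma\prod_j(1+F_j(z_j))$, we then have
$$
\mathrm E_0\mathcal L^2=\mathrm E\prod_j\big(1+\langle F_j,\tilde F_j\rangle_*\big)^n\le\mathrm E\exp\Big(n\sum_j\langle F_j,\tilde F_j\rangle_*\Big), \tag{A.7}
$$
where $F$ and $\tilde F$ are independent draws from the prior. Below, $\eta>0$ is a constant small enough that all perturbations are bounded by $1/2$.

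### A.3 Arbitrary dependence, and durations under A2

**Theorem A.5** *In the model of Section 3.1,*
$$
\mathcal R(\mathcal G_0)\asymp n^{-1/2}+(nm^{2k})^{-1/(2k+1)}.
$$
*The same holds for $\mathcal G_1$ if $k=1$, and for $\mathcal G_2$ if $a\cdot T=D_j$ for some $1\le j\le M$.*

*Proof.* Put $h=(\varepsilon/2)(nm^{2k})^{-1/(2k+1)}$.

*Upper bound.* Let $\Phi$ be a smooth distribution function of a law on $[-1,1]$. Average $Uf$ over the trials, with $f(t)=\Phi((x-a\cdot t)/h)$. Since $a\cdot T$ has a bounded density, the bias is $O(h)$. By (A.1), the variance is at most
$$
\frac Cn\Big(1+h\sum_{s=1}^k(mh)^{-2s}\Big)\le\frac Cn\big(1+h(mh)^{-2k}\big)\le C(n^{-1}+h^2).
$$

*Lower bound.* In each of the stated cases, $L$ can be chosen with $a$ as one of its rows. Let $\Psi$ be smooth and supported in $(-1,1)$, with $\Psi^{(k-1)}(0)=1$. Put
$$
F=\eta\,\Psi^{(k)}\big((a\cdot t-x)/h\big).
$$
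Because $\gamma$ is constant on $[-h,h]$, the function $\Gamma(1+F)$ is a density in the class, and it increases $\theta$ by $\eta\gamma(0)h$. If $S$ is the support of $a$, then $F=\partial_SV$ with
$$
V=\eta h^k\Psi\big((a\cdot t-x)/h\big)\Big/\prod_{j\in S}a_j .
$$
Lemma A.4 gives $\|F\|_*^2\le Cm^{2k}h^{2k+1}\le C/n$. Thus $\mathrm E_0\mathcal L^2=(1+\|F\|_*^2)^n\le C$, and the result follows from (A.5) and (A.6). □

### A.4 Independent change points

**Theorem A.6** *In the model of Section 3.1,*
$$
\mathcal R(\mathcal G_1)\asymp
\begin{cases}
n^{-1/2}+(nm^2)^{-2/5},&k=2,\\[2pt]
n^{-1/2}+m^{-1}(\log n/n)^{1/2},&k\ge3.
\end{cases}
$$

*Proof.* Rescale $a$ and $x$ so that $\sum|a_j|\le1$, and label the coordinates in the support of $a$ as $1,\dots,k$. In this proof, $\varphi_j$ is the characteristic function of $a_jT_j$. Thus $\theta=\sum_\ell c_\ell\prod_j\varphi_j(\ell)$. By A1 and Lemma A.1, the error sequences $e_j=\hat\varphi_j-\varphi_j$ are independent. By (A.2), (A.4) and Cauchy–Schwarz, omitting the frequencies $|\ell|>K$ changes $\theta$ by at most $C/K$.

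*Upper bound for $k=2$.* Let $K=\lceil(nm^2)^{2/5}\rceil$, and use the real part of $\sum_{|\ell|\le K}c_\ell\hat\varphi_1(\ell)\hat\varphi_2(\ell)$. Each of the two terms linear in the errors has second moment at most $C\sum_\ell|c_\ell|^2\sigma_\ell^2|\varphi_j(\ell)|^2\le C/n$. For the remaining term, condition on $e_2$ and apply (A.2) twice:
$$
\mathrm E\Big|\sum_{|\ell|\le K}c_\ell e_1(\ell)e_2(\ell)\Big|^2\le C\sum_{|\ell|\le K}|c_\ell|^2\sigma_\ell^4\le\frac C{n^2}\Big(1+\frac{K^3}{m^4}\Big)\le C(n^{-2}+K^{-2}).
$$

*Lower bound for $k=2$.* Take $z_1=a_1(t_1-t_1^*)$ and $z_2=-a_2(t_2-t_2^*)$, so that $\theta=P(z_1\le z_2)$. With $K$ as above, divide $[-\varepsilon/2,\varepsilon/2]$ into $K$ intervals of length $h=\varepsilon/K$, with left endpoints $x_l$. Let $\Psi\ne0$ be smooth and supported in $(0,1)$. For $b\in\mathbb R^K$, put
$$
F_{1,b}=\eta\sum_lb_l\Psi''\Big(\frac{z_1-x_l}h\Big),\qquad F_{2,b}=-\eta\sum_lb_l\Psi'''\Big(\frac{z_2-x_l}h\Big).
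$$
Under the prior, the $b_l$ are independent uniform signs.

The terms of $\theta$ that are linear in $\eta$ vanish. Indeed, the distribution function of $\gamma$ is affine on each interval, and $\Psi''$ and $\Psi'''$ are orthogonal to affine functions. So, for every sign vector, $\theta$ increases by
$$
-\eta^2\gamma(0)^2Kh^2\int\Psi'\Psi'''=\eta^2\gamma(0)^2\varepsilon h\int(\Psi'')^2\ge c/K.
$$

Write $\sum_j\langle F_{j,b},F_{j,\tilde b}\rangle_*=b^{\mathsf T}H\tilde b$, where $H$ is positive semidefinite. Lemma A.4, with one derivative, gives $b^{\mathsf T}Hb\le Cm^2h^3|b|^2$ for all $b\in\mathbb R^K$. Hence the operator norm satisfies $\|H\|\le Cm^2h^3$. By (A.7) and the inequality $\cosh s\le e^{s^2/2}$,
$$
\mathrm E_0\mathcal L^2\le\exp\big(n^2K\|H\|^2/2\big)\le\exp(Cn^2m^4K^{-5})\le C .
$$
Now apply (A.5) and (A.6).

*Upper bound for $k\ge3$.* For $|\ell|\le\sqrt n$, put $\tau_\ell=A\sigma_\ell\sqrt{\log(2+|\ell|)}$. Obtain $\tilde\varphi_j(\ell)$ by reducing the modulus of $\hat\varphi_j(\ell)$ by $\tau_\ell$, stopping at zero, and then projecting onto the unit disc. Use the real part of $\sum_{|\ell|\le\sqrt n}c_\ell\prod_j\tilde\varphi_j(\ell)$.

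Let $\Omega_\ell$ be the event that $|e_j(\ell)|\le\tau_\ell$ for all $j$. By (A.3), $P(\Omega_\ell^c)\le C(2+|\ell|)^{-8}$ if the constant $A$ is large. On $\Omega_\ell$ we have $|\tilde\varphi_j|\le|\varphi_j|$ and $|\tilde\varphi_j-\varphi_j|\le2\tau_\ell$. As $k-1\ge2$, this gives
$$
\Big|\prod_j\tilde\varphi_j(\ell)-\prod_j\varphi_j(\ell)\Big|\le2k\tau_\ell\sum_j|\varphi_j(\ell)|^2 .
$$
The left side is always at most $\sum_j(|e_j(\ell)|+\tau_\ell)$, whose $L^4$ norm is $O(\tau_\ell)$ by (A.3). Its restriction to $\Omega_\ell^c$ therefore has $L^2$ norm at most $C\tau_\ell(2+|\ell|)^{-2}$. By Minkowski's inequality, (A.2) and (A.4), the root mean squared error is at most
$$
Cn^{-1/2}+C\max_{|\ell|\le\sqrt n}|c_\ell|\tau_\ell\le Cn^{-1/2}\big(1+m^{-1}\sqrt{\log n}\big).
$$

*Lower bound for $k\ge3$.* By (A.6), we may assume that $n$ is large. Take $z_j=a_j(t_j-t_j^*)$, so that $\theta=P(z_1+\dots+z_k\le0)$. Let $\chi\ge0$ be smooth, even, not identically zero, and supported in $(-\varepsilon/2,\varepsilon/2)$. Put $K=\lceil m\sqrt{n/\log n}\,\rceil$. Draw $\omega$ uniformly from $\{K+1,\dots,2K\}$, and set
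$$
V_\omega(z)=\omega^{-1}\chi(z)\sin\Big(\omega z+\frac\pi{2k}\Big),\qquad F_{j,\omega}=\eta V_\omega'(z_j),\quad j\le k.
$$

The change in $\theta$ is a linear combination of terms $(V_\omega*f_2*\dots*f_k)(0)$, in which each $f_i$ is $\gamma$ or $V_\omega'$. Integration by parts gives $\|V_\omega*\gamma\|_\infty=O(\omega^{-2})$, so every term containing $\gamma$ is $O(\omega^{-2})$.

In the remaining term, replace $V_\omega'$ by $\chi(z)\cos(\omega z+\pi/(2k))$, at a cost of $O(\omega^{-2})$, and expand into exponentials. On the hyperplane $\sum z_j=0$, only the two products in which all signs agree have constant phase. The others contribute $O(\omega^{-2})$, again by integration by parts. The change in $\theta$ is thus
$$
(\eta\gamma(0))^k\,2^{1-k}\chi^{*k}(0)\,\omega^{-1}+O(\omega^{-2}).
$$
For fixed $\eta$ and large $n$, this is at least $c/K$.

Let $H_{\omega\tilde\omega}=\sum_j\langle F_{j,\omega},F_{j,\tilde\omega}\rangle_*$. The sines above are orthogonal on $[-\pi,\pi]$, so Lemma A.4 gives $\|H\|\le C\eta^2m^2K^{-2}$, with $C$ independent of $\eta$. Fix $\eta$ so that $\beta=n\|H\|\le(\log n)/8$. Every entry of $nH$ is at most $\beta$ in absolute value, and every row has $\ell^1$ norm at most $\beta\sqrt K$. By (A.7) and the inequality $e^s\le1+|s|e^{|s|}$,
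$$
\mathrm E_0\mathcal L^2\le K^{-2}\sum_{\omega,\tilde\omega}e^{nH_{\omega\tilde\omega}}\le1+\beta e^\beta K^{-1/2}\le C .
$$
The result follows from (A.5) and (A.6). □

### A.5 Later change points under A2

**Theorem A.7** *In the model of Section 3.1, let $\theta=P(T_j\le x)$. If $3\le j\le M$, then*
$$
\mathcal R(\mathcal G_2)\asymp n^{-1/2}+m^{-1}n^{-1/2+1/(4j-4)}.
$$
*If $j=2$, then*
$$
c\,(n^{-1/2}+m^{-1}n^{-1/3})\le\mathcal R(\mathcal G_2)\le C\,(n^{-1/2}+m^{-2/3}n^{-1/3}).
$$

*Proof. Upper bound.* The case $j=2$ follows from Theorem A.5. For $j\ge3$ we use Algorithm 2 and its notation. By A2, $\psi_i=\varphi_1\cdots\varphi_i$. Note that $u=v^{-(j-2)}$, and put $\rho=v/(m\sqrt n)$.

By (A.2) and (A.4), the omitted frequencies $|\ell|>\sqrt n$ and the low frequencies $|\ell|\le\min(m,\sqrt n)$ contribute $O(n^{-1/2})$ to the root mean squared error. For all other frequencies, $|c_\ell|\sigma_\ell\le C/(m\sqrt n)$.

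Let $\Omega$ be the event that $|\hat\psi_{j-2}(\ell)-\psi_{j-2}(\ell)|\le v\sigma_\ell/2$ for all $|\ell|\le\sqrt n$. By (A.3), $P(\Omega^c)\le C\sqrt n\,e^{-cv^2}\le C/n$. The estimator lies in $[0,1]$, so $\Omega^c$ contributes $O(1/n)$ to the mean squared error. From now on we condition on the first group of trials and assume that $\Omega$ holds.

On $\mathcal K_0$ we have $|\psi_{j-2}|\le2v\sigma_\ell$. Dropping these frequencies costs at most
$$
2v\sum_{\mathcal K_0}|c_\ell|\sigma_\ell|\varphi_{j-1}(\ell)\varphi_j(\ell)|\le C\rho .
$$

On $\mathcal K_1\cup\mathcal K_2$ we have $y_\ell/2\le|\psi_{j-2}(\ell)|\le2y_\ell$. The inequality of arithmetic and geometric means and (A.2) give $\sum_\ell|\psi_{j-2}(\ell)|^{2/(j-2)}\le C$. Hence
$$
\sum_{\mathcal K_1\cup\mathcal K_2}(y_\ell/u)^{2/(j-2)}\le Cu^{-2/(j-2)}=Cv^2. \tag{A.8}
$$
In particular, $\mathcal K_1$ has at most $Cv^2$ elements. By (A.2), its contribution to the mean squared error is at most $C\rho^2$.

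On $\mathcal K_2$, expand $\hat\psi_{j-1}\hat\varphi_j-\psi_j$ into two linear terms and the product of the two independent errors. Apply (A.2) with $k'=1$ to $\hat\psi_{j-1}$, and with $k'=2$ to $\hat\varphi_j$. The contribution to the mean squared error is at most
$$
\frac C{m^2n}\sum_{\mathcal K_2}\Big\{|\varphi_j(\ell)|^2+n\sigma_\ell^2|\psi_{j-1}(\ell)|^2+n\sigma_\ell^4\Big\}. \tag{A.9}
$$
On $\mathcal K_2$ we have $\sigma_\ell\le y_\ell/v<n^{-1/4}$ and $|\psi_{j-1}|\le2u|\varphi_{j-1}|$. Therefore
$$
n\sigma_\ell^2|\psi_{j-1}(\ell)|^2\le4v^2|\varphi_{j-1}(\ell)|^2,\qquad n\sigma_\ell^4\le(y_\ell/u)^4\le(y_\ell/u)^{2/(j-2)} .
$$
By (A.2) and (A.8), the sum in (A.9) is $O(v^2)$. So (A.9) is $O(\rho^2)$, which proves the upper bound.

*Lower bound.* We give the waiting times oscillating densities whose phases cancel when the times are added. Put
$$
\kappa=\lceil n^{1/4}\rceil,\quad s=\lceil\kappa^{2/(j-1)}\rceil\quad\text{if }j\ge3;\qquad \kappa=s=\lceil n^{1/3}\rceil\quad\text{if }j=2 .
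$$
In both cases $s\le\kappa$. Let $\omega=Am$, where the constant $A\ge1$ will be chosen last. Until then, no constant depends on $A$. For $i\le j$, define
$$
\zeta_i(z)=s^{-1/2}\sum_{l=1}^s\cos\big(\omega(\kappa+l)z+\alpha_{il}\big),
$$
where $\alpha_{il}=l^2/s$ for $i<j$, and $\alpha_{jl}=\pi/2-(j-1)l^2/s$.

Van der Corput's second derivative estimate (Zygmund, 1959, Chapter V, Section 4) gives $|\sum_{l=1}^se^{\mathrm i(bl^2/s+lz)}|\le C_b\sqrt s$ for each fixed $b\ne0$, uniformly in $z$ and $s$. Hence $|\zeta_i|\le C$. Put $F_i=\eta(\zeta_i-\int\gamma\zeta_i)$, and consider the two densities
$$
g_0=\Gamma\prod_{i<j}(1+F_i(z_i)),\qquad g_1=g_0\,(1+F_j(z_j)).
$$
Both belong to $\mathcal G_2$. Write $g_1-g_0=\Gamma F$. Since $g_0\ge c\Gamma$, the chi-square divergence between the two laws of $Y$ is at most $C\|F\|_*^2$.

Let $\Xi=\{\xi\in\mathbb Z:\kappa<|\xi|\le\kappa+s\}$ and $p=M+4$. Expanding the cosines gives
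$$
F=\sum_{\xi\in(\{0\}\cup\Xi)^j}\Big(\prod_{i\le j}f_i(\xi_i)\Big)\exp\Big\{\mathrm i\omega\sum_{i\le j}\nu_i(t_i-t_i^*)\Big\},
$$
where $\nu_i=\xi_i-\xi_{i+1}$ and $\xi_{j+1}=0$. Here $|f_i|=\eta/(2\sqrt s)$ on $\Xi$, and $|f_i(0)|\le C$. By the smoothness of $\gamma$, also $|f_j(0)|\le C\sqrt s\,(\omega\kappa)^{-p}$.

We first bound the divergence. The terms for which $\nu$ has a given support $S$ sum to $\partial_SV$, where the coefficients of $V$ are obtained by dividing by $\prod_{i\in S}\mathrm i\omega\nu_i$. The map $\xi\mapsto\nu$ is one to one. Lemma A.4, and Parseval's identity on period cubes covering $Q$, give
$$
\|F\|_*^2\le C\sum_\xi\prod_{i\le j}\frac{|f_i(\xi_i)|^2}{1+(\xi_i-\xi_{i+1})^2}=CW_j(0),
$$
where $W_0=1$ and
$$
W_i(\xi)=\sum_{\xi'}\frac{W_{i-1}(\xi')|f_i(\xi')|^2}{1+(\xi'-\xi)^2}.
$$
Every $W_i$ is bounded by a constant. Separating the term $\xi'=0$ gives
$$
\max_\Xi W_i\le C\kappa^{-2}+Cs^{-1}\max_\Xi W_{i-1}.
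$$
Thus $\max_\Xi W_{j-1}\le C(\kappa^{-2}+s^{1-j})$, and
$$
\|F\|_*^2\le C|f_j(0)|^2+C\kappa^{-2}(\kappa^{-2}+s^{1-j})\le C/n. \tag{A.10}
$$

We next bound the change in $\theta$ from below. It equals $\sum_\xi\prod_if_i(\xi_i)\,\mathcal J(\nu)$, where
$$
\mathcal J(\nu)=\int_{y_j\le0}e^{\mathrm i\omega\nu\cdot y}\prod_{i\le j}\gamma(y_i-y_{i-1})\,dy,\qquad y_0=0 .
$$
Let $\nu'=(\nu_1,\dots,\nu_{j-1})$. Integrate by parts $p$ times in the variable corresponding to the largest entry of $\nu'$ in absolute value, and once in $y_j$, omitting either step if the frequency is zero. This gives
$$
|\mathcal J(\nu)|\le C(1+\omega|\nu'|)^{-p}(1+\omega|\nu_j|)^{-1}. \tag{A.11}
$$
Put $\delta=s^{1-j/2}/(\omega\kappa)$, and note that $\delta\ge c/(\omega\kappa^2)$. There are three kinds of terms.

1. All coordinates of $\xi$ equal the same $\xi_1\in\Xi$. Then $\mathcal J(\nu)=\gamma^{*j}(0)/(\mathrm i\omega\xi_1)+O((\omega\kappa)^{-2})$. Since $\sum_i\alpha_{il}=\pi/2$, the coefficient is $\mathrm i\operatorname{sign}(\xi_1)\{\eta/(2\sqrt s)\}^j$. These $2s$ terms sum to at least $(c-C/\omega)\delta$.

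2. All coordinates lie in $\Xi$, but they are not all equal. Such a term is determined by $\xi_j$ and by $\nu'\ne0$. By (A.11), these terms total at most $C\delta\sum_{\nu'\ne0}(\omega|\nu'|)^{-p}\le C\omega^{-p}\delta$ in absolute value.

3. Some coordinate is zero. Then either $\xi=0$ or $|\nu'|>\kappa$, and there are at most $(3\kappa)^j$ such terms. By (A.11) and the bound on $f_j(0)$, they total at most $C\omega^{-p}\kappa^{j-p}\le C\omega^{1-p}\delta$ in absolute value.

Since $\omega\ge A$, we can fix $A$ so large that $\theta$ increases by at least $c\delta$. Then $\delta\asymp m^{-1}n^{-1/3}$ if $j=2$, and
$$
\delta\asymp m^{-1}\kappa^{-(2j-3)/(j-1)}\asymp m^{-1}n^{-1/2+1/(4j-4)}
$$
if $j\ge3$. By (A.10), $\mathrm E_0\mathcal L^2\le(1+C/n)^n\le C$. The lower bounds now follow from (A.5) and (A.6). □
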